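# PAVED: The Price of Additive Valuation for Experimental Design in Data Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Most data valuation methods score each seller against each test query, add up the scores, and buy the highest-ranked data. We ask what the addition costs when the scores are chosen as well as possible and the benchmark is V-optimal experimental design. For $m$ queries in dimension $d$, the worst-case budget overhead is $\Theta(\min\{m,\sqrt d\})$. Every additive valuation needs this overhead to come within a constant factor of the optimal error. We give one that attains $4/3+\varepsilon$ times the optimal error with an overhead of the same order. Valuations that obey Shapley's linearity and symmetry axioms need overhead $\Omega(d)$ for just two queries, which matches the cost of ignoring the queries.

## 1 Introduction

A buyer in a data market has test queries and a budget, and the platform must decide which sellers to pay. Lu et al. [1] cast this decision as V-optimal experimental design. They argue that data valuation is poorly suited to it because the values overfit a validation set.

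That argument leaves room for a repair: compute the values from the design objective, which needs no validation data. The single-step variant of their method, DAVED, does this. It still shares a feature with Data Shapley [2], Data Banzhaf and leave-one-out. A seller's value for a batch is, up to normalization, the sum of its values for the individual queries. This additivity is useful in a market:

- Scores can be computed once per query and reused across batches.
- Parties holding different queries can buy jointly by sending only score vectors.

We ask how much additivity costs, *whatever the scores are*. Our contributions are the following:

1. A lower bound of $\Omega(\min\{m,\sqrt d\})$ on the budget overhead of every additive valuation (Theorem 1), and a polynomial lower bound in markets of polynomial size (Theorem 2).
2. A tight lower bound of $\Omega(d)$ under Shapley's linearity and symmetry axioms (Theorem 3).
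3. PAVED (Priority-sampled Additive Valuation for Experimental Design), which matches the first bound with one convex regression per query (Theorem 4).

## 2 Additive Valuation versus Joint Design

A familiar objection to valuation is that the top-ranked sellers may be redundant with one another. Well-designed scores can avoid this. For a single query, we can give score 1 to an optimal purchase and score 0 to everyone else. Any obstruction that applies to all scores must therefore come from combining queries.

*Illustrative example:* Take four patients $x_{++},x_{+-},x_{-+},x_{--}$ who differ only in two features. The batches $\{x_{++},x_{-+}\}$ and $\{x_{+-},x_{--}\}$ vary in the first feature. The batches $\{x_{++},x_{+-}\}$ and $\{x_{-+},x_{--}\}$ vary in the second. Both pairs of batches contain the same four patients. So no additive valuation can prefer a seller of the first feature on both batches of the first pair, and a seller of the second feature on both batches of the second pair.

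Joint design saves money by buying what the queries share once, together with the few directions in which they differ. Those directions belong to no single query.

## 3 Setup and Limitations of Additive Methods

**Description of the Setting.** A market consists of vectors $z_1,\dots,z_n$ spanning $\mathbb R^d$. Each has unit price and can be bought once. For $S\subseteq[n]$, let $\mathcal I(S)=\sum_{j\in S}z_jz_j^\top$. With unit noise, the variance of the least-squares prediction at $x\ne0$ is

$$V(x;S)=\min\Big\{\|a\|^2:\sum_{j\in S}a_jz_j=x\Big\}\ \ge\ \frac{\|x\|^4}{\sum_{j\in S}\langle x,z_j\rangle^2}.\tag{1}$$

The minimum equals $x^\top\mathcal I(S)^\dagger x$ if $x$ is in the span of the purchase, and $\infty$ otherwise. The inequality is Cauchy–Schwarz. For a batch $X=(x_1,\dots,x_m)$, the V-optimal objective and its optimum are

$$\mathcal L(S;X)=\frac1m\sum_iV(x_i;S),\qquad \mathrm{OPT}_k(X)=\min_{|S|\le k}\mathcal L(S;X).$$

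An *additive valuation* with budget $K\ge k$ works as follows:

1. The platform fixes a score function $s:\mathbb R^d\times[n]\to\mathbb R$. It may be random and may depend arbitrarily on the market and the budgets.
2. The buyer brings $X$, and seller $j$ receives the value $\sum_i s(x_i,j)$.
3. The platform buys the set $\mathrm{Top}_K(X)$ of the $K$ most valuable sellers, breaking ties by index.

We compare this purchase with $\mathrm{OPT}_k$ and call $\beta=K/k$ the *overhead*.

**Cost of Adding Up Scores.** Our first bound assumes nothing about the scores.

> **Theorem 1** (Informal version of Theorem A.1). Let $k\ge\sqrt d$, and let $\beta$ be at most a small constant times $\min\{m,\sqrt d\}$. In some market, every additive valuation has a batch of at most $m$ queries with
> $$\mathbb E\,\mathcal L(\mathrm{Top}_K(X);X)\gtrsim\log\frac{\min\{m,\sqrt d\}}{\beta}\cdot\mathrm{OPT}_k(X).$$

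Any constant-factor guarantee thus requires $\beta=\Omega(\min\{m,\sqrt d\})$. This market has exponentially many sellers, and the error factor is only logarithmic. A different construction removes either drawback, with a smaller exponent.

> **Theorem 2** (Informal version of Theorem B.1). Let $k\ge d$ and $\beta\rho^2\le c\,d^{1/9}$. In some market with $k\,d^{O(\rho)}$ sellers, every additive valuation loses a factor $\Omega(\rho)$ on some batch.

For fixed $\rho$, the market has polynomial size and the required overhead is polynomial. For $\beta=1$, the loss can be as large as $\Omega(d^{1/18})$.

**Cost of the Shapley Axioms.** Suppose the values are obtained from the exact design utility by a linear map that treats sellers symmetrically. This covers Shapley, Banzhaf and leave-one-out values. We allow any selection rule that buys more valuable sellers with at least as high a probability, including proportional and softmax sampling.

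> **Theorem 3** (Informal version of Theorem C.1). There are a market and a batch of two queries on which every such method, and single-step DAVED, has expected error $\Omega(d/\beta)\cdot\mathrm{OPT}_k$.

A purchase made without seeing the queries achieves $(1+\varepsilon)\mathrm{OPT}_k$ with overhead $O(d/\varepsilon)$ (Appendix D). In the worst case, these methods therefore gain at most a constant factor from the test data.

## 4 Our Method and Implementation

Fix $\varepsilon\in(0,1/2]$. Set $r=\min\{m,\lceil\sqrt d\rceil\}$ and $H=\lceil rk/\varepsilon^2\rceil$.

**Step 1: Buying a core.** Choose a spanning set $S_0$ of $2d+H$ sellers such that no single swap increases $\det\mathcal I(S_0)$. Change coordinates so that $\mathcal I(S_0)=I$, which leaves (1)'s minimum unchanged. Let $Z$ have the remaining sellers as its columns. We will show that, up to a small error, $k$ further sellers can improve on the core in only $r$ linear combinations of the queries.

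**Step 2: Scoring one query.** Solve

$$a(x)=\arg\min_a\ \|x-Za\|^2+\|a\|^2+\frac{\varepsilon}{k}\|a\|_1^2,\tag{2}$$

and give seller $j$ the weight $\|a(x)\|_1|a_j(x)|$. This is an elastic net [3] with a squared $\ell_1$ penalty. The link between such penalties and optimal design is due to Elfving [4] and Sagnol and Pauwels [5].

**Step 3: Turning sampling into ranking.** Sampling in proportion to the summed weights serves *any* $r$ linear combinations of the queries, so the valuation never has to identify the right ones. Priority sampling [6] implements this as a ranking and preserves additivity.

**Algorithm 1: PAVED**

1. Compute $S_0$, and draw independent $u_j\sim\mathrm{Unif}(0,1)$ for $j\notin S_0$.
2. For $j\notin S_0$, set $s(x,j)=\|a(x)\|_1|a_j(x)|/u_j$.
3. For $j\in S_0$, set $s(x,j)=1+\sum_{j'\notin S_0}s(x,j')$.
4. **Output:** $\mathrm{Top}_K(X)$ with $K=2d+5H$, or the whole market if $n\le K$.

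> **Theorem 4.** In every market, for every batch of at most $m$ queries, Algorithm 1 satisfies
> $$\mathbb E\,\mathcal L(\mathrm{Top}_K(X);X)\le\big(\tfrac43+6\varepsilon\big)\mathrm{OPT}_k(X).$$

Together with Theorem 1, this answers our question. **For every fixed error factor above $4/3$ and every $k\ge d/\min\{m,\sqrt d\}$, the optimal worst-case overhead is $\Theta(\min\{m,\sqrt d\})$.**

## 5 Discussion

Several earlier works identify failures of valuation. Wang et al. [7] show that Shapley values cannot reliably compare two datasets when the utility is unrestricted. Hu et al. [8] show that influence heuristics fail in linear regression because effects do not add over *training* points. Bai and Zhi [9] prove a coverage gap for top-$k$ selection in a latent-mode model. Li et al. [10] give an example in which linearity spoils the Shapley ranking, and Tian et al. [11] propose aggregating Shapley components nonlinearly. Theorems 1 and 2 apply to every choice of per-query scores, including scores tailored to the market. We know of no earlier tight bound for this class.

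Our question resembles universal set cover [12] and oblivious network design [13], where each demand commits to a solution in advance. An additive ranking has more freedom, because scores can cancel and the purchase threshold depends on the whole batch. Handling that threshold is the main work in the lower bounds. The gap is not computational: joint design comes within $1+\varepsilon$ of the optimum in polynomial time once $k=\Omega(d/\varepsilon^2)$ [14].

**Limitations.** Our results are worst-case, assume unit prices, and come without experiments. We do not determine the overhead for error factors at most $4/3$, or for $k<d/\min\{m,\sqrt d\}$. We have no matching upper bound for Theorem 2.

## A Proof of Theorem 1

**Theorem A.1.** There are absolute constants $c,C>0$ such that the following holds whenever $R:=\min\{m,\sqrt d,k\}\ge C\beta$. In some market in $\mathbb R^d$, every additive valuation has a batch of at most $m$ queries with $0<\mathrm{OPT}_k(X)<\infty$ and

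$$\mathbb E\,\mathcal L(\mathrm{Top}_K(X);X)\ge c\log(R/\beta)\,\mathrm{OPT}_k(X).$$

*Proof.* We bound the expected error ratio of an arbitrary fixed score function on a random batch. Averaging then gives a single hard batch for any random score function.

**The market.** Set

$$\delta=(64\beta/R)^{1/4},\quad \lambda=4/\delta^2,\quad r=\lfloor\delta^3R/32\rfloor,\quad t=\lfloor k/(8r\lambda)\rfloor,\quad \kappa^2=r\lambda k/t.$$

Taking $C$ large makes $\delta$ smaller than any given constant. We have $r\ge\beta/\delta$, $r\lambda\le\delta R/8$ and $t\ge k/(2\delta R)$. With $n_0=dt$, it follows that

$$K\le\delta rk,\qquad K\le\delta^2n_0/2.\tag{3}$$

The market has $k$ copies of each vector in $\{\pm1\}^d$ and $t$ copies of each $\kappa e_j$. We call the latter $n_0$ sellers *axis sellers*.

**The batch.** Draw the following independently:

- a uniform $v\in\{\pm1\}^d$;
- sign vectors $h_l^+,h_l^-$ for $l\in[r]$, with each entry equal to $-1$ independently with probability $\lambda/d$;
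- $M\sim\mathrm{Poisson}(m/2)$ and uniform $\sigma_1,\sigma_2,\ldots\in\{\pm1\}^r$.

The queries are the entrywise products $x_i=v\circ h_1^{\sigma_{i1}}\circ\cdots\circ h_r^{\sigma_{ir}}$ for $i\le M$. Let $D_l$ be the set of coordinates where $h_l^+\ne h_l^-$. Let $S=\mathrm{Top}_K(X)$, and let $N_l$ count the axis sellers in $S$ whose axis lies in $D_l$.

**Each $D_l$ is sometimes neglected.** Fix $l$ and $\eta\in[\delta,1]$. Split the batch into $X^+$ and $X^-$ according to $\sigma_{il}$. The halves have two properties:

- (a) Given $v$ and all $h_{l'}^\pm$ with $l'\ne l$, they are i.i.d., by Poisson thinning.
- (b) Each half alone is independent of $D_l$, because $v\circ h_l^\pm$ is uniform and independent of all the $h$'s.

Let $T^\pm$ be the $q=\lceil\eta n_0\rceil\le2\eta n_0$ highest-ranked axis sellers for $X^\pm$. By (a) and Cauchy–Schwarz, $\mathbb E|T^+\cap T^-|\ge q^2/n_0$. The intersection has size at most $q$, so with probability at least $\eta/2$ it has size at least $q^2/(2n_0)$. By (3), this is at least $K$.

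A seller in $T^+\cap T^-$ outranks every axis seller outside $T^+\cup T^-$ on both halves. By additivity it does so on $X$. On the event above, every purchased axis seller therefore lies in $T^+\cup T^-$.

Now condition on $T^+$ and count its members with axis in $D_l$. By (b), this count divided by $t$ is a sum of independent $[0,1]$ variables with total mean at most $4\eta\lambda$. By Chebyshev's inequality, the count exceeds $8\eta\lambda t$ with probability at most $1/(4\eta\lambda)\le\eta/16$. The same holds for $T^-$. Also, $|D_l|$ is binomial with mean in $[3\lambda/2,2\lambda]$, so $\Pr(|D_l|<\lambda)\le8/\lambda\le\eta/8$. Hence

$$\Pr\big(N_l\le16\eta\lambda t\ \text{ and }\ |D_l|\ge\lambda\big)\ge\eta/4.$$

Put $\gamma_l=K+\kappa^2N_l/|D_l|^2$, with $\gamma_l=\infty$ if $D_l$ is empty. On this last event, (3) gives $\gamma_l\le17\eta rk$. So $F_l=\min\{1/\delta,\,17rk/\gamma_l\}$ satisfies $\Pr(F_l\ge y)\ge1/(4y)$ for $1\le y\le1/\delta$. Integrating gives

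$$\mathbb EF_l\ge\tfrac14\log(1/\delta).\tag{4}$$

**Comparing errors.** Let $J_l$ be the set of coordinates where $h_l^+$ or $h_l^-$ equals $-1$, and let $J=\bigcup_lJ_l$. Let $G$ be the event that

$$\text{the }J_l\text{ are disjoint},\quad |J|\le4r\lambda,\quad \frac m4\le M\le m,\quad \Gamma:=\frac1M\sum_i\binom{1}{\sigma_i}\binom{1}{\sigma_i}^{\!\top}\succeq\frac I2.$$

The first condition fails with probability at most $2(r\lambda)^2/d$, by a union bound. The next two fail with probability at most $1/(2r\lambda)$ and $8/m$, by Chebyshev. For the last, multiply each vector $(1,\sigma_i)$ by an independent sign and apply Lemma A.2. When $M\ge m/4$ we have $r+1\le\delta^3M/4$, so the failure probability is at most $2e^{-\Omega(m)}$. Since $m\ge64/\delta^4$, altogether $\Pr(G^c)\le\delta$.

Assume $G$. Each query is $v$ plus a vector supported on $J$ with entries bounded by 2. Buying $\lceil k/2\rceil$ copies of $v$ and all axis sellers on $J$ costs at most $k$. By (1),

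$$\mathrm{OPT}_k(X)\le\frac2k+\frac{4|J|}{t\kappa^2}\le\frac{18}k.$$

Disjointness gives $x_i=g_0+\sum_l\sigma_{il}g_l$ for some $g_0$, where $g_l=v\circ(h_l^+-h_l^-)/2$. Since $\Gamma\succeq I/2$, the queries span every $g_l$, and $\frac1M\sum_ix_ix_i^\top\succeq\frac12\sum_{l\ge1}g_lg_l^\top$. The vector $g_l$ has entries $\pm1$ on $D_l$ and vanishes elsewhere, so (1) gives $V(g_l;S)\ge1/\gamma_l$. Thus $\mathcal L(S;X)\ge\frac1{34rk}\sum_lF_l$.

Using (4) and $F_l\le1/\delta$, we conclude that

$$\mathbb E\Big[\mathbf 1_G\frac{\mathcal L(S;X)}{\mathrm{OPT}_k(X)}\Big]\ge\frac1{612}\Big(\frac14\log\frac1\delta-1\Big)\ge c\log\frac R\beta.\qquad\blacksquare$$

### A.1 Supporting Lemma

**Lemma A.2** ([15, Theorem 4.6.1]). There is an absolute constant $C'$ such that, for $y\ge0$, an $M\times p$ matrix of independent uniform signs has least singular value at least $\sqrt M-C'(\sqrt p+y)$ with probability at least $1-2e^{-y^2}$.

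## B Proof of Theorem 2

**Theorem B.1.** There is an absolute constant $c>0$ such that the following holds. Let $d=q^3$ with $q$ prime, let $k\ge d$, and let $\rho$ be a positive integer with $\beta\rho^2\le c\,d^{1/9}$. In some market with at most $k\,d^{30\rho}$ sellers, every additive valuation has a batch with $0<\mathrm{OPT}_k<\infty$ on which its expected error is at least $(\rho/256)\,\mathrm{OPT}_k$.

*Proof.* We build a batch whose first half has one good supplier and whose second half has $q$. The redundant suppliers will crowd out the scarce one. As before, it suffices to treat a fixed score function.

Set $\Delta=84\rho$ and $\mu=\lfloor q^{1/3}\rfloor$. For small $c$, the prime $q$ is large, $1024\Delta\le q^{1/6}$, and $6\Delta\rho\beta\le\mu$.

**The market.** Index coordinates by $\mathbb F_q^3$. Let $\mathcal P$ be the polynomials over $\mathbb F_q$ of degree less than $\Delta$. Let $\mathcal F$ consist of the $q^{\Delta+1}$ functions $f(u,w)=\alpha w+h(u)$ with $\alpha\in\mathbb F_q$ and $h\in\mathcal P$.

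For each $f$, take the real Fourier basis on the $q^2$ coordinates in its graph, scaled to have squared norms $q^2$. Its entries are bounded by $\sqrt2$. The *bundle* $B_f$ consists of $\lfloor k/(2q^2)\rfloor$ copies of this basis. It has $b\in[k/4,k/2]$ sellers, and $\mathcal I(B_f)$ is $b$ times the coordinate projection onto the graph. The market is the disjoint union of the bundles.

**The batch.** Draw $f,f'\in\mathcal F$ and $g\in\mathcal P$ independently and uniformly. The batch has two halves:

- $X$ consists of $e_{(p,f(p))}$ for $\mu$ independent uniform points $p\in\mathbb F_q^2$.
- $X'$ consists of $e_{(p,f'(p))}$ for $\mu$ independent uniform points on the curve $w=g(u)$.

Buying $B_f\cup B_{f'}$ shows that $\mathrm{OPT}_k\le4/k$.

For the analysis, draw $\rho$ sellers from $B_f$ and $\rho$ from $B_{f'}$, independently and uniformly. Let $W$ be the event that the highest-ranked drawn seller belongs to $B_{f'}$.

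**The curve barely affects $W$.** If $X'$ were sampled from the whole plane, symmetry would give $\Pr(W)\ge1/2$. To compare the two experiments, condition on $f,f',X$ and the drawn sellers. Let $\varphi(p)\in\mathbb R^{2\rho}$ list their scores for $e_{(p,f'(p))}$. For $y\in\mathbb R^{2\rho}$, let $E_y$ be the set of $p$ for which the values $y+\varphi(p)$ produce $W$.

The set $E_y$ is determined by the signs of at most $2\rho^2q^2$ affine functions of $y$. By Lemma B.2, there are at most $q^{6\rho}$ such sets.

The values $g(u)$ are uniform and $\Delta$-wise independent. By Lemma B.3, the density of a fixed set on the curve differs from its density in the plane by more than $1/(32\mu)$ with probability at most

$$2(1024\Delta\mu^2/q)^{\Delta/2}\le2q^{-7\rho}.$$

So with probability at least $1-2/q$ over $g$, the two densities are this close for every $E_y$. For such $g$, replace the $\mu$ plane samples by curve samples one at a time. By additivity, the other queries only determine $y$, so each replacement changes $\Pr(W)$ by at most $1/(32\mu)$. Hence $\Pr(W)\ge7/16$ for the actual batch.

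**The scarce bundle is crowded out.** Condition on $g$, the batch, and the restriction of $f'$ to the curve. This fixes the purchase $S$ and leaves $f'$ uniform among $q$ functions that differ by multiples of $w-g(u)$. Some draw from $B_{f'}$ is therefore purchased with probability at most $\rho K/(qb)\le1/16$.

Let $N=|S\cap B_f|$. The probability that $N\ge3b/\rho$ and no draw from $B_f$ is purchased is at most $e^{-3}<1/16$. If $W$ holds, $f\neq f'$, and a draw from $B_f$ is purchased, then so is a draw from $B_{f'}$. It follows that

$$\Pr(N<3b/\rho)\ge\tfrac7{16}-\tfrac2{16}-\Pr(f=f')\ge\tfrac14.$$

**Other bundles help little.** Distinct members of $\mathcal F$ agree on at most $\Delta q$ points. The probability that a graph other than that of $f$ contains at least $3\Delta$ queries of $X$ is thus at most $q^{\Delta+1}(\mu\Delta/q)^{3\Delta}\le1/8$. So with probability at least $1/8$,

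$$\frac1\mu\sum_{x\in X}\sum_{j\in S}\langle x,z_j\rangle^2\le2N+\frac{6\Delta K}\mu\le\frac{4k}\rho.$$

By (1) and Jensen's inequality, the error on the whole batch is then at least $\rho/(8k)\ge(\rho/32)\mathrm{OPT}_k$. $\blacksquare$

### B.1 Supporting Lemmas

**Lemma B.2.** Any $N$ affine functions on $\mathbb R^T$ have at most $(2N+1)^T$ sign patterns in $\{-,0,+\}^N$.

*Proof.* The maximal count obeys $P(N,T)\le P(N-1,T)+2P(N-1,T-1)$, since each cell cut by a new hyperplane splits into three. Hence $P(N,T)\le\sum_{i\le T}2^i\binom Ni$. $\blacksquare$

**Lemma B.3** ([16]). Let $\Delta\ge4$ be even, and let $Y$ be a sum of $q$ variables in $[0,1]$ that are $\Delta$-wise independent. Then $\Pr(|Y-\mathbb EY|\ge y)\le2(q\Delta/y^2)^{\Delta/2}$ for $y>0$.

## C Proof of Theorem 3

Consider utilities $U_X(S)=-\frac1m\sum_ix_i^\top G(\mathcal I(S))x_i$, where $G$ applies a real function to eigenvalues. Examples are the pseudoinverse and the ridge inverse. Let $\phi$ be a linear map from set functions to $\mathbb R^n$ that commutes with relabeling the sellers.

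**Theorem C.1.** Let $d$ be even and $k\ge2$. Let the market have $k$ copies of each vector in $\{\pm1\}^d$. Let $X=(18\cdot\mathbf 1,u)$, where $u$ is a sign vector orthogonal to $\mathbf 1$. Suppose $\mathbb E|S|\le K$ and $\Pr(j\in S)$ is a nondecreasing function of $\phi_j(U_X)$. Then $\mathbb E\,\mathcal L(S;X)\ge c\,(d/\beta)\,\mathrm{OPT}_k(X)$ for an absolute $c>0$. The same holds for the single-step DAVED scores.

*Proof.* Linearity gives $\phi_j(U_X)=\frac1m\sum_ix_i^\top C_jx_i$ for symmetric matrices $C_j$ that do not depend on the batch. Signed permutations of coordinates preserve the market. By symmetry, $C_j=C(z_j)$ with $C(gz)=gC(z)g^\top$ for every signed permutation $g$.

In particular, $C(\mathbf 1)$ commutes with all permutation matrices, so $C(z)=\alpha zz^\top+\alpha'I$. The inclusion probability is therefore a monotone function of

$$f=324A^2+B^2,\qquad A=|\langle\mathbf 1,z\rangle|,\quad B=\langle u,z\rangle.$$

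This also holds for single-step DAVED, whose preconditioner is a multiple of $I$ in this market.

A nonnegative monotone function of $f$ is a nonnegative combination of indicators of sets $\{f\ge\theta\}$ or $\{f\le\theta\}$. Lemma C.2 thus gives $\mathbb E\sum_{j\in S}\langle u,z_j\rangle^2\le1316\,dK$. By (1) and Jensen, $\mathbb E\,\mathcal L(S;X)\ge d/(2632K)$. Buying $\lfloor k/2\rfloor$ copies each of $\mathbf 1$ and $u$ gives $\mathrm{OPT}_k\le488/k$. $\blacksquare$

### C.1 Supporting Lemma

**Lemma C.2.** For uniform $z\in\{\pm1\}^d$ and any nonempty event $E$ of the form $\{f\ge\theta\}$ or $\{f\le\theta\}$, we have $\mathbb E[B^2\mid E]\le1316\,d$.

*Proof.* For $0\le j\le d/2$, write $A_j=d-2j$ and $p_j=\Pr(A=A_j)$. Let $\mathbb E_j$ denote expectation given $A=A_j$.

Under this conditioning, $B/2$ is distributed as a sum of $j$ entries of $u$ sampled without replacement. Sampling without replacement does not increase the expectation of a convex function of the sum [17, Theorem 4], so $\mathbb E_je^{yB}\le e^{2jy^2}$. Hence $\mathbb E_jB^2\le2d$. This settles $E=\{f\le\theta\}$, which only truncates $B^2$ from above.

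For $j\ge1$, averaging over $y\sim N(0,1/(8j))$ gives $\mathbb E_je^{B^2/(16j)}\le\sqrt2$. Therefore

$$\mathbb E_j[B^2;\,B^2\ge y]\le9d\,e^{-y/(32j)}.\tag{5}$$

We also claim that, for $i<j$,

$$p_j/p_i\le\exp\big((A_i^2-A_j^2)/j\big).\tag{6}$$

Put $h=j-i$, so that $A_i^2-A_j^2=4h(d-i-j)$, and note that $p_j/p_i\le\binom dj/\binom di$.

- If $i\ge j/2$, this ratio is $\prod_{l=i+1}^j\big(1+\frac{d-2l+1}l\big)\le e^{2h(d-i-j)/j}$.
- If $i<j/2$, it is $\binom{d-i}h/\binom jh\le(ed/j)^h\le e^{hd/j}$, and $d\le4(d-i-j)$.

Now let $E=\{f\ge\theta\}$. Since $A+|B|\le d$, we have $\theta\le324d^2$. Let $j_0$ be the largest index with $324A_{j_0}^2\ge\theta$. The slices $j\le j_0$ lie inside $E$ and contribute at most $2d\Pr(E)$ to $\mathbb E[B^2;E]$. Points with $B^2\le1296d$ contribute at most $1296d\Pr(E)$.

Any remaining point lies in a slice $j>j_0$. Put $\Delta_j=A_{j_0}^2-A_j^2$. The point satisfies $B^2>324(A_{j_0+1}^2-A_j^2)\ge324(\Delta_j-4d)$ and $B^2>1296d$, so $B^2>162\Delta_j$.

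Let $j'=\max\{0,2j_0-j\}$. Then $A_{j'}^2-A_j^2\le4\Delta_j$. By (5) and (6), the remaining points contribute at most

$$9d\sum_{j>j_0}p_{j'}e^{-\Delta_j/j}.$$

For $j\le2j_0$, the indices $j'$ are distinct and at most $j_0$. For $j>2j_0$, we have $j'=0$ and $\Delta_j/j\ge d/2$. The last display is thus at most $9d\,(1+\frac d2e^{-d/2})\Pr(E)\le18d\Pr(E)$. $\blacksquare$

## D Proof of Theorem 4

**Setup.** Assume $n>K$, since otherwise everything is bought. Matrices representing the batch have one column per query, and $\|\cdot\|$ is the Frobenius norm.

We start with the standard local-search argument for D-optimal design (see [18]). Adding $j\notin S_0$ multiplies the determinant by $1+\|z_j\|^2$. Leverage scores in the enlarged set sum to $d$, so some deletion multiplies it by at least $1-d/(|S_0|+1)$. Local optimality gives

$$\|z_j\|^2\le\ell:=\frac d{|S_0|+1-d}\le\min\Big\{1,\frac dH\Big\}.$$

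Let $S^*$ attain $\mathrm{OPT}_k(X)$, and put $O=\sum_iV(x_i;S_0\cup S^*)$. It suffices to bound the expected total variance by $(4/3+6\varepsilon)O$, and we may assume $O>0$. For $S\supseteq S_0$, (1) becomes

$$V(x;S)=\min\{\|e\|^2+\|a\|^2:\ x=e+Za,\ \operatorname{supp}a\subseteq S\}.\tag{7}$$

Write the minimizers for $S_0\cup S^*$ as $X=E^*+ZA^*$, and the solutions of (2) as $X=E+ZA$. Stack them into $\Xi^*=\binom{E^*}{A^*}$ and $\Xi=\binom EA$, so that $\|\Xi^*\|^2=O$. Since $A^*$ has at most $k$ nonzero rows,

$$\|ZA^*\|_{\rm nuc}\le\sqrt{k\ell}\,\|A^*\|,\qquad\|X\|^2\le(1+k\ell)O.\tag{8}$$

The core alone has total variance $\|X\|^2$. So (8), applied to a core of size $d+\lceil kd/\varepsilon\rceil$, also proves the query-oblivious guarantee quoted after Theorem 3.

**Comparing the two representations.** The objective (2) is the squared norm of the stacked vector plus a convex function. Strong convexity and $\|a_i^*\|_1^2\le k\|a_i^*\|^2$ give, with $T=\sum_i\|a_i\|_1^2$,

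$$\|\Xi\|^2+\|\Xi-\Xi^*\|^2+\frac\varepsilon kT\le(1+\varepsilon)O.$$

The first two terms sum to $2\|\Xi-\Xi^*/2\|^2+O/2$. Hence

$$\|\Xi-\Xi^*/2\|\le\tfrac{1+\varepsilon}2\sqrt O,\qquad T\le kO/\varepsilon.\tag{9}$$

If there are at most $r$ queries, let $Q=I$. Otherwise $r\ge\sqrt d$, so $k\ell\le r\varepsilon^2$. In that case let $Q$ project onto the top $r$ right singular vectors of $ZA^*$, so that $\|ZA^*(I-Q)\|^2\le\|ZA^*\|_{\rm nuc}^2/r$. In both cases $Q$ has rank at most $r$, and $\|ZA^*(I-Q)\|\le\varepsilon\sqrt O$.

Put $\tau=\|\Xi^*Q\|/\sqrt O$. Then (9) gives

$$\|\Xi Q\|^2+\|X(I-Q)\|^2\le\Big[\frac{(1+\tau+\varepsilon)^2}4+\big(\sqrt{1-\tau^2}+\varepsilon\big)^2\Big]O\le\Big(\frac43+4\varepsilon\Big)O.\tag{10}$$

The last step uses that $(1+\tau)^2/4+1-\tau^2$ has maximum $4/3$, at $\tau=1/3$.

**Sampling.** If $T=0$, the left side of (10) equals $\|X\|^2$, and the core suffices. Otherwise let $W_j=\sum_i\|a_i\|_1|A_{ji}|$, so that $\sum_jW_j=T$. The set

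$$P=\{j\notin S_0:W_j/u_j\ge T/(2H)\}$$

contains each $j$ independently with probability $p_j=\min\{1,2HW_j/T\}$.

Let $c_j$ be row $j$ of $AQ$, and let $(q_l)$ be an orthonormal basis of the range of $Q$. Omitting the zero rows and columns of $A$ from the sums, Cauchy–Schwarz gives

$$\sum_j\frac{\|c_j\|^2}{W_j}\le\sum_j\sum_l\sum_iq_{li}^2\frac{|A_{ji}|}{\|a_i\|_1}\le r.\tag{11}$$

In (7), use the coefficient rows $c_j\mathbf 1\{j\in P\}/p_j$. The residual matrix then has mean $EQ+X(I-Q)$. By independence,

$$\mathbb E\sum_iV(x_i;S_0\cup P)\le\|\Xi Q\|^2+\|X(I-Q)\|^2+\sum_j(1+\|z_j\|^2)\Big(\frac1{p_j}-1\Big)\|c_j\|^2.$$

We have $\|z_j\|\le1$ and $1/p_j-1\le T/(2HW_j)$. By (9) and (11), the last sum is at most $rT/H\le\varepsilon O$.

**Ranking.** The core has the highest values, and $P$ has the next highest. So $S_0\cup P\subseteq\mathrm{Top}_K(X)$ unless $|P|>4H$. The mean and variance of $|P|$ are at most $2H$, so this has probability at most $1/(2H)$. The core is bought even then, and by (8) this event adds at most $(1+k)O/(2H)\le\varepsilon O$ to the expectation. Together with (10), the expected total variance is at most $(4/3+6\varepsilon)O$. $\blacksquare$
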